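# A pointwise proof of the $L^p$ rates for periodic wavelet deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnstone, Kerkyacharian, Picard and Raimondo obtained adaptive $L^p$ rates for thresholding Meyer wavelet coefficients when a periodic function is blurred and observed in white noise. Their theorem concerns ordinary smooth kernels and box-car kernels of badly approximable width, and targets in Besov spaces $B^s_{\pi,r}$ with $s\ge1/\pi$ and $r$ suitably bounded. We give a short, elementary proof over the whole parameter range, with no additional logarithm. (A misprinted factor 2 in the exponent of their preprint is corrected.) Apart from a negligible term, the error at each point is dominated by the smaller of an increasing and a decreasing geometric sequence. Summing over the levels gives the dense rate, the sparse rate and the elbow between them at once, and also accounts for the truncation bias. The proof uses no maxiset theorem, Temlyakov property, maximal inequality or unconditionality of wavelets in $L^p$.

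*Key words and phrases.* Adaptive estimation, box-car, deconvolution, Hedberg's inequality, Meyer wavelet.

## 1 Periodic deconvolution in white noise

Let $f$ and $g$ be real functions of period one, with $g$ known. The data are

$$Y_n(dt)=f\star g(t)\,dt+n^{-1/2}W(dt),\qquad t\in T=[0,1],\tag{1}$$

where $W$ is a Gaussian white noise and $n\ge2$. Write $g_l$ for the Fourier coefficients of $g$, and $\|x\|$ for the distance from a real number $x$ to $\mathbb Z$. Two kinds of blur are considered.

**(A1)** *Ordinary smooth kernel.* No $g_l$ vanishes, and $|g_l|\asymp|l|^{-\nu}$ as $|l|\to\infty$, for some $\nu>0$.

**(A2)** *Box-car.* The kernel is the periodisation of $(2a)^{-1}\mathbb I_{[-a,a]}$, where $a>0$ is badly approximable: for some $c>0$,

$$\|la\|\ge c/l\qquad(l=1,2,\dots).\tag{2}$$

In this case we set $\nu=3/2$. Condition (2) is equivalent to $a$ being irrational with bounded partial quotients (Khinchin 1964, Theorem 23).

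Our purpose is to reprove the main result, Proposition 1, of Johnstone, Kerkyacharian, Picard & Raimondo (2004). We call that paper [JKPR] and refer to its preprint of 25 February 2003. The result bounds the $L^p$ risk of their WaveD estimator. For instance, on $B^s_{2,r}$ with $s\ge1/2$, the mean integrated square error is at most of order

$$\Big(\frac{\log n}{n}\Big)^{2s/(2s+2\nu+1)}.$$

**Comments** 1. The idea is to add up the resolution levels *before* integrating. At a point $x$, level $j$ contributes no more than the threshold allows, a bound that grows geometrically in $j$. It also contributes no more than the size of $f$ at that level near $x$, a bound that decays geometrically. Only the levels near the crossing matter, and the crossing may depend on $x$.

2. This device comes from the theory of Sobolev inequalities and is due to Hedberg (1972). Section 3.2 describes what we borrow and how the earlier proofs proceed.

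3. For the box-car we need only an upper bound on the variances. It follows from (2) by a spacing argument.

4. We prove the risk bound. The general maxiset characterisation, which [JKPR] import as a tool, is not needed and is not reproved. Nor do we discuss minimax lower bounds.

Section 2 recalls the wavelets and function classes, and section 3 the estimator. The result is stated in section 4 and proved in section 5. The appendix contains two complements that the proof does not use.

## 2 Preliminaries

### 2.1 The periodised Meyer basis

Let $\phi,\psi$ be the Meyer scaling function and wavelet (Meyer 1990). Both are band-limited and $O((1+|x|)^{-2})$. The Fourier transform of $\psi$ has modulus at most one and vanishes outside $2\pi/3\le|\omega|\le8\pi/3$. Put

$$\Psi_{j,k}(x)=\sum_{m\in\mathbb Z}2^{j/2}\psi(2^j(x+m)-k),\qquad 0\le k<2^j,$$

and define $\Phi_{j,k}$ likewise from $\phi$.

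Fix a coarse level $j_0\ge0$. The $\Phi_{j_0,k}$ and the $\Psi_{j,k}$ with $j\ge j_0$ are real trigonometric polynomials and form an orthonormal basis of $L^2(T)$. We denote this basis by $(\Psi_\kappa)$ and count the scaling functions as members of level $j_0$. Let $I_j$ be the set of indices of level $j$. The decay of $\phi$ and $\psi$ gives

$$\sup_x\sum_{\kappa\in I_j}|\Psi_\kappa(x)|\le C2^{j/2},\qquad \|\Psi_\kappa\|_1\le C2^{-j/2}\quad(\kappa\in I_j).\tag{3}$$

Let $\Psi^\kappa_l$ be the Fourier coefficients of $\Psi_\kappa$. For a wavelet of level $j$, the set $C_j=\{l:\Psi^\kappa_l\ne0\}$ does not depend on $k$, and

$$|\Psi_l^\kappa|\le2^{-j/2},\qquad C_j\subset\{0<|l|\le2^{j+2}/3\},\qquad 2^j\le|C_j|\le3\cdot2^j.\tag{4}$$

The lower bound on $|C_j|$ follows from the first inequality and Parseval's identity.

### 2.2 The target functions

From now on $\pi\in[1,\infty]$ is a Besov index, except inside Fourier formulas. For $f=\sum\beta_\kappa\Psi_\kappa\in L^2(T)$, set

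$$b_j=2^{j(s+1/2-1/\pi)}\,\big\|(\beta_\kappa)_{\kappa\in I_j}\big\|_{\ell^\pi}.$$

As in [JKPR, (8)], we work with the standard wavelet description of Besov spaces: $f\in B^s_{\pi,r}(T)$ if and only if $(b_j)\in\ell^r$. The ball $B^s_{\pi,r}(M)$ is defined by $\|(b_j)\|_{\ell^r}\le M$.

## 3 The WaveD estimator

### 3.1 Definition and tuning

With $y_l=\int_Te^{-2\pi ilt}\,Y_n(dt)$, the empirical coefficients are

$$\hat\beta_\kappa=\sum_l\frac{y_l}{g_l}\,\overline{\Psi^\kappa_l}.$$

Throughout, we write

$$c_n=\Big(\frac{\log n}{n}\Big)^{1/2},\qquad\gamma=\nu+\tfrac12.$$

The estimator is

$$\hat f=\sum_{j=j_0}^{j_1}\sum_{\kappa\in I_j}\hat\beta_\kappa\,\mathbb I\{|\hat\beta_\kappa|\ge\lambda_j\}\,\Psi_\kappa,\tag{5}$$

with thresholds and finest level $j_1\ge j_0$ given by

$$\lambda_j=\eta\,\tau_jc_n,\qquad\tau_j^2=\frac1{|C_j|}\sum_{l\in C_j}|g_l|^{-2},\qquad2^{j_1}\asymp\Big(\frac n{\log n}\Big)^{1/(2\nu+1)}.\tag{6}$$

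The last condition says that $c_n2^{j_1\gamma}\asymp1$. The noise scale in (1) is one, and we use this value in the thresholds, as does the proof in [JKPR]. An estimated scale is treated in section 6.2.

### 3.2 Competing proofs

The proof in [JKPR] applies the maxiset theorem of Kerkyacharian & Picard (2000). This requires the Temlyakov property for a weighted wavelet basis, which is transferred from the Haar basis by the Fefferman–Stein inequality. Besov embeddings are then checked case by case. The box-car is handled by a two-sided continued fraction estimate of Johnstone & Raimondo (2004). The maxiset route is also taken by Willer (2005), Wishart (2012) and Kulik, Sapatinas & Wishart (2013).

Kerkyacharian, Petrushev, Picard & Willer (2007, Theorem 1) give a direct analysis for wavelet-like frames. Their bound carries an extra factor $(\log n)^{p-1}$, so it does not imply the result of [JKPR].

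Three known ideas enter our proof.

- Reducing thresholding to a deterministic problem, once the noise is below the threshold, goes back to Donoho et al. (1995).
- Bounding a risk by interpolation between a noise norm and a smoothness norm is the method of Nemirovski (1985), Grasmair, Li & Munk (2018) and del Álamo & Munk (2019). The last paper is closest to ours in strategy. It studies a variational estimator of functions of bounded variation, using an interpolation theorem quoted from the literature.
- Inequality (12) below is Hedberg's device in dyadic form. It is familiar from the refined Sobolev inequalities of Gérard, Meyer & Oru (1997) and from Oru's lemma in Brezis & Mironescu (2001).

Our contribution is to apply (12) directly to the error of (5), with one choice of exponents that covers every case of the theorem.

## 4 Rates of convergence

Define

$$q_1=\frac{p\gamma}{s+\gamma},\qquad q_2=\frac{p\gamma-1}{s+\gamma-1/\pi}.$$

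**Proposition 1.** *Consider the model (1) under (A1) or (A2), and let $1\le p<\infty$. There is $\eta_0=\eta_0(p,g,j_0)$ with the following property. Suppose that $\eta\ge\eta_0$ and*

$$1\le\pi\le\infty,\qquad s>0,\qquad s\ge1/\pi,\qquad0<r\le\max(q_1,q_2).$$

*Then, for each $M>0$, the estimator (5)–(6) satisfies*

$$\sup_{f\in B^s_{\pi,r}(M)}\mathbb E\|\hat f-f\|_p^p\le C\,c_n^\alpha=C\Big(\frac{\log n}n\Big)^{\alpha/2},\tag{7}$$

*with $C$ independent of $n$, where*

$$\alpha=\frac{2sp}{1+2(\nu+s)}\qquad\text{if }s\ge\gamma\Big(\frac p\pi-1\Big)\quad\text{(dense case)},$$

$$\alpha=\frac{2(s-1/\pi+1/p)\,p}{1+2(\nu+s-1/\pi)}\qquad\text{if }s<\gamma\Big(\frac p\pi-1\Big)\quad\text{(sparse case)}.$$

**Remarks** 1. The conditions on $s,\pi,r$ and the values of $\alpha$ are those of [JKPR, Proposition 1]. That statement assumes $p>1$; the case $p=1$ costs us nothing.

2. Display (22) of the preprint has $(\log n/n)^\alpha$ in place of $c_n^\alpha$. This is a misprint. The proof given there yields $c_n^\alpha$, which is also the rate in later work such as Kulik et al. (2013, Theorem 1).

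The printed bound cannot hold. Fix $f$ and $\kappa$ with $\beta_\kappa\neq0$. The error $\hat\beta_\kappa-\beta_\kappa$ is Gaussian with standard deviation of exact order $n^{-1/2}$, and the coefficient is retained with probability tending to one. Since $\|\hat f-f\|_p\ge|\langle\hat f-f,\Psi_\kappa\rangle|/\|\Psi_\kappa\|_\infty$, the risk is at least a multiple of $n^{-p/2}$. But $\alpha>p/2$ whenever $\pi\ge p$ and $s>\gamma$.

3. Away from the elbow $s=\gamma(p/\pi-1)$, the restriction on $r$ can be dropped (section 6.1).

## 5 Proofs

We write $\lesssim$ for an inequality up to a constant independent of $n$, $j$, $\kappa$, $x$ and $f\in B^s_{\pi,r}(M)$. Put $\xi_\kappa=\hat\beta_\kappa-\beta_\kappa$ and

$$F_j=\sum_{\kappa\in I_j}|\beta_\kappa||\Psi_\kappa|,\qquad S=\sum_{j\ge j_0}\min\big(c_n2^{j\gamma},\,F_j\big),$$

$$R=\sum_{j\le j_1}\sum_{\kappa\in I_j}|\xi_\kappa|\,\mathbb I\{|\xi_\kappa|>\lambda_j/2\}\,|\Psi_\kappa|.$$

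**Proof of Proposition 1.** We use four claims, which are verified below.

**(C1)** For $\kappa\in I_j$, the variable $\xi_\kappa$ is centred Gaussian with standard deviation at most $K\tau_jn^{-1/2}$, where $K=K(g,j_0)$. Moreover $\tau_j\lesssim2^{j\nu}$.

**(C2)** For $0<v\le\infty$, we have $\|F_j\|_v\lesssim b_j2^{-js_v}$, where $s_v=s-(1/\pi-1/v)_+$.

**(C3)** $|\hat f-f|\lesssim S+R$ almost everywhere.

**(C4)** If $\eta^2\ge24pK^2$, then $\mathbb E\|R\|_p^p\lesssim n^{-p/2}$.

Since $\alpha<p$, we have $n^{-p/2}\lesssim c_n^\alpha$. By (C3) and (C4), it therefore suffices to prove the deterministic bound

$$\|S\|_p^p\lesssim c_n^\alpha.\tag{8}$$

Let $q=p-\alpha$. This equals $q_1$ in the dense case and $q_2$ in the sparse case. The dense case is the case $q_1\le\pi$, and

$$(s+\gamma-1/\pi)(q_2-q_1)=q_1/\pi-1.\tag{9}$$

Hence $q_2\le q_1\le\pi$ in the dense case, and $q_2>q_1>\pi$ in the sparse case. So

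$$q=\max(q_1,q_2)\ge r.\tag{10}$$

It also follows that $s_q=s$ in the dense case and $s_q=s-1/\pi+1/q$ in the sparse case. In both cases,

$$s_q>0,\qquad q=\frac{p\gamma}{s_q+\gamma},\qquad\alpha=\frac{p\,s_q}{s_q+\gamma}.\tag{11}$$

For $A>0$ and $B\ge0$ we have

$$\sum_{j\in\mathbb Z}\min\big(A2^{j\gamma},\,B2^{-js_q}\big)\lesssim A^{s_q/(s_q+\gamma)}B^{\gamma/(s_q+\gamma)}.\tag{12}$$

Indeed, if $B>0$, the right side is the common value of the two expressions at the real $j$ where they cross, and the terms decay geometrically on each side of that point.

Apply (12) at each $x$, with $A=c_n$ and $B=\sup_j2^{js_q}F_j(x)$, which is finite because (C2) makes $B^q$ integrable (we discard a null set). By (11),

$$S(x)^p\lesssim c_n^\alpha\,\sup_j\big(2^{js_q}F_j(x)\big)^q\le c_n^\alpha\sum_j2^{js_qq}F_j(x)^q.$$

Now integrate, and use (C2) with $v=q$ and then (10):

$$\|S\|_p^p\lesssim c_n^\alpha\sum_jb_j^q\le c_n^\alpha M^q.$$

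This is (8). ∎

**Proof of (C1).** By (1) and Parseval's identity, $\xi_\kappa=n^{-1/2}\int U_\kappa\,dW$, where $U_\kappa$ is the real trigonometric polynomial with coefficients $\Psi_l^\kappa/\bar g_l$. Thus $\xi_\kappa$ is centred Gaussian. For a wavelet, (4) gives

$$n\operatorname{Var}\xi_\kappa=\sum_l|\Psi^\kappa_l|^2|g_l|^{-2}\le2^{-j}|C_j|\,\tau_j^2\le3\tau_j^2.$$

The finitely many scaling functions are covered by enlarging the constant.

By (4) again, $\tau_j\lesssim2^{j\nu}$ follows from

$$\sum_{0<|l|\le N}|g_l|^{-2}\lesssim N^{2\nu+1}.\tag{13}$$

Under (A1) this is immediate. Under (A2),

$$|g_l|=\frac{|\sin2\pi la|}{2\pi|l|a}\gtrsim\frac{\|2la\|}{|l|}.$$

We use the classical spacing argument; see Beresnevich & Leong (2017) for refined estimates of such sums. Reduce the points $2la$, $|l|\le N$, modulo one to $(-\frac12,\frac12)$. By (2), they are at least $\delta=c/(4N)$ apart, and one of them is $0$. The $m$-th point on either side of $0$ therefore has modulus at least $m\delta$. Hence

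$$\sum_{0<|l|\le N}|g_l|^{-2}\lesssim N^2\sum_{m\ge1}(m\delta)^{-2}\lesssim N^4,$$

which is (13) with $\nu=3/2$. ∎

**Proof of (C2).** Let $u=\max(v,\pi)\ge1$. If $u<\infty$, Hölder's inequality gives

$$F_j^u\le\Big(\sum_{I_j}|\Psi_\kappa|\Big)^{u-1}\sum_{I_j}|\beta_\kappa|^u|\Psi_\kappa|.$$

By (3), we get $\|F_j\|_u\lesssim2^{j(1/2-1/u)}\|(\beta_\kappa)_{I_j}\|_{\ell^u}$. For $u=\infty$ this is immediate from (3). Since $T$ has measure one and $u\ge\pi$,

$$\|F_j\|_v\le\|F_j\|_u\lesssim2^{j(1/2-1/u)}\|(\beta_\kappa)_{I_j}\|_{\ell^\pi}=b_j2^{-js_v}.\qquad∎$$

**Proof of (C3).** Let $d_\kappa$ be the coefficients of $\hat f-f$. For $\kappa\in I_j$ and $j\le j_1$, we claim that

$$|d_\kappa|\le\min(2\lambda_j,|\beta_\kappa|)+3|\xi_\kappa|\,\mathbb I\{|\xi_\kappa|>\lambda_j/2\}.\tag{14}$$

Thresholding moves $\hat\beta_\kappa$ by at most $\lambda_j$, so $|d_\kappa|\le\lambda_j+|\xi_\kappa|$. This settles the case $|\xi_\kappa|>\lambda_j/2$, and otherwise gives $|d_\kappa|\le2\lambda_j$. In the latter case we also have $|d_\kappa|\le|\beta_\kappa|$. For a discarded coefficient this is an equality, and for a retained one $|d_\kappa|=|\xi_\kappa|\le\lambda_j/2\le|\beta_\kappa|$.

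Multiply (14) by $|\Psi_\kappa|$ and sum over $I_j$. The second terms make up $R$. By (3) and (C1), the first terms contribute at most

$$\min\Big(2\lambda_j\sum_{I_j}|\Psi_\kappa|,\ F_j\Big)\lesssim\min(c_n2^{j\gamma},F_j).$$

A level $j>j_1$ contributes at most $F_j$, and this obeys the same bound. Indeed, (C2) with $v=\infty$ and the assumption $s\ge1/\pi$ give $F_j\lesssim1\lesssim c_n2^{j\gamma}$. Summing over $j$ proves the claim. ∎

**Proof of (C4).** By (C1) and the Gaussian tail bound,

$$P(|\xi_\kappa|>\lambda_j/2)\le2n^{-\eta^2/(8K^2)}\le2n^{-3p}.$$

For $j\le j_1$, (C1) and (3) also give

$$\big(\mathbb E|\xi_\kappa|^{2p}\big)^{1/(2p)}\|\Psi_\kappa\|_\infty\lesssim n^{-1/2}2^{j\gamma}\lesssim1.\tag{15}$$

By the Cauchy–Schwarz inequality, each term of $R$ has norm $\lesssim n^{-3/2}$ in $L^p(P\otimes dx)$. There are $2^{j_1+1}\lesssim n$ terms, so the triangle inequality gives $(\mathbb E\|R\|_p^p)^{1/p}\lesssim n^{-1/2}$. ∎

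This completes the proof of Proposition 1.

## 6 Appendix

### 6.1 The index $r$ away from the elbow

**Proposition 2.** *If $s\ne\gamma(p/\pi-1)$, Proposition 1 holds for all $0<r\le\infty$.*

*Proof.* Claims (C1)–(C4) use only $\sup_jb_j\le M$, so we need only reprove (8). Let $H_j=\min(c_n2^{j\gamma},F_j)$. For $0<v\le p$, (C2) gives

$$\|H_j\|_p^p\le(c_n2^{j\gamma})^{p-v}\|F_j\|_v^v\lesssim c_n^{p-v}2^{je(v)},\qquad e(v)=\gamma(p-v)-vs_v.$$

By (11), $e(q)=0$ and $0<q<p$. Away from the elbow $q\ne\pi$, so $e$ is affine near $q$. Its slope is $-m$, where $m=\gamma+s$ in the dense case and $m=\gamma+s-1/\pi$ in the sparse case. In both cases $m>0$. Taking $v=q\pm\epsilon$ for a small fixed $\epsilon>0$, we obtain

$$\|H_j\|_p\lesssim c_n^{\alpha/p}\min(x_j,1/x_j)^{\epsilon/p},\qquad x_j=c_n2^{jm}.$$

The sum over $j$ is $\lesssim c_n^{\alpha/p}$, which gives (8). ∎

### 6.2 An estimated noise scale

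Replace $\lambda_j$ by $\hat\sigma\lambda_j$, where $\hat\sigma$ is any statistic such that $P(\hat\sigma\notin[\frac12,2])\lesssim n^{-3p}$. Then (7) remains true with $\eta_0$ doubled.

On the event $\hat\sigma\in[\frac12,2]$, claim (C3) holds with $\lambda_j/4$ in place of $\lambda_j/2$ in the definition of $R$, and the rest of the proof is unchanged.

Whatever the thresholds, we have $|d_\kappa|\le|\beta_\kappa|+|\xi_\kappa|$ for $j\le j_1$. Hence

$$\|\hat f-f\|_p\le\sum_j\|F_j\|_p+\sum_{j\le j_1}\sum_{I_j}|\xi_\kappa|\,\|\Psi_\kappa\|_\infty.$$

Since $s_p>0$, (C2) and (15) give $\mathbb E\|\hat f-f\|_p^{2p}\lesssim n^{2p}$. By the Cauchy–Schwarz inequality, the event $\hat\sigma\notin[\frac12,2]$ contributes $\lesssim n^{-p/2}$ to the risk.
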